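# Whole-Sequence Convergence of Sum of Outer Products Dictionary Learning With and Without a No-Tie Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract—** Sum of outer products dictionary learning (SOUP-DIL) minimizes an $\ell_0$ penalized cost by exact block coordinate descent. Its known guarantee says that accumulation points are critical, provided none of them has a thresholding tie. This paper shows that a single tie-free accumulation point makes the entire sequence converge, with finite length and a polynomial rate. An example with four atoms shows that the tie assumption cannot simply be deleted for the cyclic update order. We then remove the assumption by changing only the order. With finitely many extra updates, or with randomly chosen blocks, the entire sequence converges to a tie-free blockwise minimizer for any data, any initialization, and all but countably many thresholds. These results also cover dictionary-blind image reconstruction. For the learning problem and almost all data, the rate is linear whenever the amplitude bound is inactive at the limit.

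## I. Introduction

Synthesis dictionaries learned from data are widely used for sparse representation and image reconstruction. The learning problems are non-convex and, with an $\ell_0$ penalty, discontinuous. This paper studies when their simplest algorithms converge.

### A. Sum of Outer Products Dictionary Learning

Ravishankar, Nadakuditi, and Fessler [1] approximate the data by a sum of sparse rank-one matrices. Their SOUP-DILLO algorithm updates one factor at a time in closed form. Coefficients are computed by hard thresholding at a level $\lambda$, and a *tie* occurs when a quantity to be thresholded has magnitude exactly $\lambda$.

Theorem 1 of [1] assumes that *every* accumulation point is tie-free. It concludes that these points are critical and that successive differences vanish. It gives neither convergence of the iterates nor a rate. Theorem 3 of [1] is the analogue for image reconstruction. Conjecture 1 of [1] asserts that ties have probability zero for continuously distributed data, and the paper asks whether its analysis extends to stochastic update orders.

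### B. Contributions

For the unmodified algorithms, we weaken the hypothesis to *one* tie-free accumulation point. We strengthen the conclusion to convergence of the whole sequence with a rate (Theorem 1). We also show that the conclusions of [1, Theorem 1(iii)] can fail without a tie hypothesis, and that the conjecture is false for some initializations (Propositions 1 and 2).

Our main result, Theorem 2, makes no assumption on the iterates. It applies to random orders and to a deterministic *guarded* order, which differs from the cyclic one by finitely many updates. For both orders it proves the conjectured absence of ties for all but countably many $\lambda$. With the zero initialization and the amplitude bound suggested in [1], it does so for every $\lambda$. Theorem 3 gives further guarantees for random orders at every $\lambda$, and Theorem 4 gives a linear rate for almost all data.

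### C. Relation to Recent Works

Bao et al. [2] proved whole-sequence convergence, with a sublinear rate, for a proximal method for the same learning problem. The general theory behind such results [3]–[5] and its randomized extensions [6] concern steps whose decrease in cost controls their length. Exact thresholding lacks this property, since a jump of size $\lambda$ near a tie gains almost nothing. Once the support is fixed, we use the Łojasiewicz and capture arguments of [3], [4]. Uschmajew [7] applied the Łojasiewicz inequality to unregularized rank-one updates.

For $\ell_0$ regression with a fixed design, Hazimeh and Mazumder [8] obtain convergence of exact coordinate descent by inserting spacer steps, assuming linear independence conditions or a ridge term. Our guard is in that spirit and uses the maximum block improvement rule of [9]. Patrascu and Necoara [10] study random coordinate methods for convex losses with an $\ell_0$ penalty. A recent analysis of clipped hard thresholding in robust PCA [11] still assumes a tie-free accumulation point, and needs a contraction condition for a linear rate. Non-convergence of cyclic coordinate methods on other costs goes back to Powell [12].

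Hu and Ye [13] prove generic linear convergence for nonlinear least squares under a stratification assumption on the model. Theorem 4 follows their theme, but uses bilinearity to treat every support pattern without that assumption. The passage from the Morse–Bott property to a gradient inequality is standard; see [14].

### D. Organization

Section II states the problems, and Section III describes the algorithms and two examples. Section IV presents the convergence theorems, and Section V concludes. Complete proofs are in the supplementary material.

## II. Problem Formulations

We keep the problem labels of [1]. Let $D\in\mathbb C^{n\times J}$ and $C\in\mathbb C^{N\times J}$ have columns $d_j$ and $c_j$. In the learning problem (P1), the data are $Y\in\mathbb C^{n\times N}$, the unknown is $x=(C,D)$, and
$$h(x)=\|Y-DC^H\|_F^2 .$$
In the reconstruction problem (P3), the data are measurements $z$, the unknown is $x=(C,D,y)$, and
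$$h(x)=\nu\|Ay-z\|_2^2+\|Y-DC^H\|_F^2,\qquad Y=[P_1y,\dots,P_Ny].$$
Here $P_i$ extracts a patch. As in [1], the matrix $G=\sum_iP_i^TP_i+\nu A^HA$ is positive definite.

For $0<\lambda<L$, both problems minimize
$$f(x)=h(x)+\lambda^2\|C\|_0\quad\text{over}\quad X=\{x:\|d_j\|_2=1,\ \|c_j\|_\infty\le L\ \ \forall j\}.$$
We set $f=+\infty$ outside $X$, and initial points always lie in $X$. Derivatives are taken with respect to real and imaginary parts. A point is *critical* if zero belongs to the limiting subdifferential $\partial f$ there.

## III. Algorithms and Properties

### A. Block Updates

The *blocks* are the vectors $c_j$, the atoms $d_j$, and, in (P3), the image $y$. Put $E_j=Y-\sum_{l\ne j}d_lc_l^H$ and $b_j=E_j^Hd_j$. With $v$ a fixed unit vector, the updates are
$$c_{ji}\leftarrow\begin{cases}0,&|b_{ji}|<\lambda,\\ b_{ji}\min(1,L/|b_{ji}|),&|b_{ji}|\ge\lambda,\end{cases}\qquad d_j\leftarrow\begin{cases}E_jc_j/\|E_jc_j\|_2,&E_jc_j\ne0,\\ v,&E_jc_j=0.\end{cases}\tag{1}$$
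The image is updated by least squares. Each update minimizes $f$ exactly over its block [1, Section III]. The optimal $c_{ji}$ is unique unless $|b_{ji}|=\lambda$, in which case zero is also optimal. A point is *tie-free* if $|b_{ji}|\neq\lambda$ for all $j,i$.

We write $x_k$ for the point after $k$ single-block updates, and call $\{x_k\}$ a *run*.

### B. The Cyclic Order

In the order of [1], a cycle for (P1) is one pass $c_1,d_1,\dots,c_J,d_J$. A cycle for (P3) is a fixed number of such passes followed by an image update. We write $x^t$ for the point after $t$ cycles.

**Proposition 1.** *There is an instance of (P1) with $n=3$, $J=4$, $N=9$, and an initial point, such that the cyclic order gives $\|C^t-C^{t-1}\|_F\ge\lambda$ for all $t\geq 1$, and $\{x^t\}$ has an accumulation point that is not critical.*

**Proposition 2.** *Let $n=N=1$, $J=2$, $D^0=(1,1)$ and $C^0=(0,\lambda)$. If $Y$ is uniform on a disc centered at zero, then with positive probability the cyclic run converges to a point with a tie.*

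Thus [1, Theorem 1(iii)] needs some hypothesis, and [1, Conjecture 1] needs a restriction on $\lambda$ or on the initialization.

### C. Two Alternative Orders

Both orders below use the updates (1) unchanged.

*Guarded order.* Fix any tolerance $\tau>0$ and follow the cyclic order. Whenever an update, scheduled or extra, changes $\|C\|_0$ but lowers $f$ by less than $\tau$, insert one extra update on a block that gives the largest decrease. Finding that block costs about one pass.

*Random order.* Blocks are drawn at random, independently of the data and initial point, with a law that does not depend on $\lambda$. Given the earlier draws, each block has probability at least $p>0$ of being next. Examples are uniform sampling, and the order that follows the cycle but jumps to a uniformly chosen block with an arbitrarily small fixed probability.

## IV. Convergence Analysis

### A. Definitions and Notations

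The values $f(x_k)$ decrease to a limit $f^*$. Put
$$\phi_k=f(x_k)-f^*,\qquad \delta_k=f(x_k)-f(x_{k+1}).$$
Let $\Delta(x)$ be the largest decrease of $f$ obtainable by changing one block of $x$. If $\Delta(x)=0$, we call $x$ a *blockwise minimizer*. Such a point is critical, because $f$ is the sum of a smooth function and a block-separable one [3].

We say that a run **settles** if all of the following hold:

- The support of $C_k$ is eventually constant.
- The length $\sum_k\|x_{k+1}-x_k\|$ is finite, and the limit $x^*$ is a blockwise minimizer.
- For some $\gamma>0$, we have $\|x_k-x^*\|=O(k^{-\gamma})$ and $\phi_k=O(k^{-1-2\gamma})$.

The exponent and constants may depend on the run.

### B. Results for the Cyclic Order

**Theorem 1.** *Consider (P1) or (P3) in the cyclic order, with any data, bound $L$, and initial point.*

1. *If one accumulation point of $\{x^t\}$ is tie-free, the run settles.*
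2. *The run settles if and only if $\|C_{k+1}-C_k\|_F\to0$.*
3. *For all $\lambda$ outside a countable set, the following are equivalent: the run settles; $\|C_k\|_0$ is eventually constant; every accumulation point is tie-free.*

Statement 1 gives the conclusions of Theorems 1(iii) and 3(v) of [1] under a weaker hypothesis. It also reduces the set of accumulation points to a single limit.

### C. Results Without a Tie Assumption

**Theorem 2.** *Use the guarded order or a random order.*

1. *Consider (P1) or (P3) with $L$ fixed. Let the data and the initial point have any joint distribution, point masses included. For every $\lambda\in(0,L)$ outside a countable set, the run almost surely settles at a tie-free point.*
2. *Consider (P1) with $Y$ having a density, $C^0=0$, $D^0$ fixed, and $L=\kappa\|Y\|_F$ for a constant $\kappa>0$. For every $\lambda>0$, almost surely on the event $L>\lambda$, the run settles at a tie-free point.*

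*In these cases the guarded order makes only finitely many extra updates.*

For fixed data and initialization in the guarded order, Statement 1 is deterministic. It requires no incoherence, rank, or sparsity condition, and in (P3) no relation between the number of measurements and the image size. Statement 2 includes the data model of [1, Conjecture 1] and the choice $L=\|Y\|_F$ suggested there.

Absence of ties is not automatic, because the limit depends on both $\lambda$ and the data. The proof rests on the fact that thresholding depends on $\lambda$ only through the *number* of coefficients kept. We show that these numbers are eventually constant, which leaves only countably many possible trajectories as $\lambda$ varies.

**Theorem 3.** *Use a random order, with any $0<\lambda<L$.*

1. *For (P1) or (P3) with any data and initial point, the following hold almost surely. Every accumulation point is a blockwise minimizer. The dictionaries $D_k$, and in (P3) the images $y_k$, converge with finite length. Moreover, $\phi_k=O(k^{-1-2\gamma})$ for some $\gamma>0$.*
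2. *For (P1) and all $Y$ outside a Lebesgue null set, the run from any initial point almost surely settles.*

Statement 1 has no exceptional data or thresholds, and answers the question on stochastic orders in [1]. By Proposition 1, it is false for the cyclic order.

### D. Linear Rate

**Theorem 4.** *There is a Lebesgue null set $\mathcal N\subset\mathbb C^{n\times N}$, depending only on $n,N,J$, with the following property. Let $Y\notin\mathcal N$, and suppose that a run for (P1), in any of the three orders, settles at a point with $\max_{j,i}|c^*_{ji}|<L$. Then $\|x_k-x^*\|=O(\varrho^k)$ for some $\varrho<1$ (almost surely, for random orders).*

The limit need not be isolated. The amplitude bound was inactive in all experiments reported in [1].

## V. Conclusions

One tie-free accumulation point suffices for SOUP-DIL to converge, while ties can make the cyclic algorithm oscillate forever. A guard or a random order removes the need to assume anything about the iterates.

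Some questions remain. We have not decided Conjecture 1 of [1] for the unguarded cyclic order started from $C^0=0$. Our random orders draw individual blocks, so they do not include orders in which $d_j$ always follows $c_j$. Linear rates for (P3), or with an active amplitude bound, are also left open.

---

# Supplementary Material

## VI. Proofs of Propositions 1 and 2

### A. Proof of Proposition 1

Take $\lambda=1$ and $L=200$. Let $(u_j,u_j')=(e_1,e_2)$ for odd $j$ and $(e_2,e_1)$ for even $j$, and put $s_j=(-1)^j$. The nine signals are $g=e_1+e_2$ and, for each $j$, two *anchors* $100(u_j\pm e_3/2)$. All quantities are real.

Atom $j$ has *state* $(\xi,q)$ if it is the normalization of $u_j+qu_j'+s_j\xi e_3$. It has *weight* $\mu$ if its contribution to $g$ is $\mu$ times this unnormalized vector.

Put $\epsilon=1/20000$. By a sign change, the equation
$$(1+\epsilon)r^4=\tfrac1{64}+\epsilon r^3\tag{2}$$
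has a root $r\in(8^{-1/2},0.354)$. Let $w_i=\eta r^i$ for $i\ge-2$, where $\eta>0$ is small. All implied constants below are absolute.

*Visit* $m$ updates $c_j$ and then $d_j$, where $j\equiv m\pmod 4$. *Round* $k\ge0$ consists of visits $3k+1,3k+2,3k+3$. We claim that at the start of round $k$, each atom uses its own anchors, with coefficients $100+O(\eta)$, and no other anchors, and that the atoms are as follows.

| Atom of visit | State | Weight |
|---|---|---|
| $3k+1$ | $(\xi_k,q_k)$ | $\mu_k$ |
| $3k+2$ | $(\xi_{k-1}/4,0)$ | $0$ |
| $3k+3$ | $(\xi_{k-2}/16,0)$ | $0$ |
| $3k+4$ | $(\xi_{k+1},q_{k+1})$ | $\mu_{k+1}$ |

We also claim that all parameters defined so far satisfy
$$|\xi_i/w_i-1|\le\eta,\qquad |q_i|\le w_i^2/100,\qquad|\mu_i-1|\le5w_i^2.\tag{3}$$
Initialize according to the table for $k=0$, with $\xi_i=w_i$, $q_i=0$, $\mu_i=1$, and anchor coefficients $100$. Assume the claim for round $k$.

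*1) Anchors.* An atom has correlation $100+O(\eta)$ with its own anchors. The residual of any other anchor is $\pm50e_3+O(\eta)$, which gives correlation $O(\eta)$. Hence anchor supports do not change. Since the two anchors of atom $j$ have outer products summing to $\epsilon^{-1}(u_ju_j^T+e_3e_3^T/4)$, a visit that gives $g$ a zero coefficient maps the state $(\xi,q)$ to $(\xi/4,0)$.

*2) Decisions on $g$.* Let $u,u',s$ belong to the atoms of visits $3k+1$ and $3k+3$, which have the same parity. Subtracting from $g$ the contribution of the atom of visit $3k+4$ leaves
$$E=(1-\mu_{k+1}q_{k+1})u+(1-\mu_{k+1})u'+s\mu_{k+1}\xi_{k+1}e_3 .$$
For either of those two atoms, in state $(\xi,q)$, the correlation with $E$ is
$$b=1-q_{k+1}+\xi(\xi_{k+1}-\xi/2)+O(w_k^4).$$
Also, $|q_{k+1}|\le0.0013w_k^2$. The three visits therefore go as follows.

- At visit $3k+1$, we have $b-1=(r-\frac12+O(\eta))w_k^2-q_{k+1}<0$. The coefficient is dropped.
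- At visit $3k+2$, the atom is $u'+O(\eta)$, so its correlation with $E$ is $O(\eta)$. The coefficient stays zero.
- At visit $3k+3$, put $\zeta=1/(16r^2)$. Since $\zeta(r-\zeta/2)\in(0.05,0.053)$, we get $0.04w_k^2<b-1<0.06w_k^2$. The coefficient becomes $b$.

*3) The new state.* At visit $3k+3$, with $\xi=\xi_{k-2}/16$, the updated atom is proportional to
$$u+s(\xi/4)e_3+\epsilon'E,\qquad \epsilon'=\epsilon b\sqrt{1+\xi^2}=\epsilon(1+O(w_k^2)).$$
Therefore
$$\xi_{k+2}=\frac{\xi_{k-2}/64+\epsilon\xi_{k+1}}{1+\epsilon}(1+O(w_k^2)),\qquad q_{k+2}=\frac{\epsilon(1-\mu_{k+1})}{1+\epsilon}(1+O(w_k^2)),$$
and $\mu_{k+2}=b-\xi_{k+2}^2/2+O(w_k^4)$.

By (2), the ratio $\xi_{k+2}/w_{k+2}$ is a convex combination of earlier ratios, multiplied by $1+O(w_k^2)$. Since $\sum_kw_k^2=O(\eta^2)$, it equals $1+O(\eta^2)$. Using $r^{-2}<8$, we also get
$$|q_{k+2}|\le41\epsilon w_{k+2}^2,\qquad |\mu_{k+2}-1|\le(0.06\cdot64+0.6)w_{k+2}^2.$$
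Thus (3) persists for small $\eta$. Since visits $m$ and $m+4$ concern the same atom, the table holds for round $k+1$.

*4) Conclusion.* Every cycle drops a coefficient of magnitude at least $1$, so $\|C^t-C^{t-1}\|_F\ge1$. For $t\equiv1\pmod3$, cycle $t$ ends just after a drop. At an accumulation point of these iterates, exactly one atom $d_j=u_j$ uses $g$, with coefficient $1$. Then $E_jc_j=20001u_j+u_j'$ is not parallel to $d_j$. So $h$ has a nonzero derivative tangent to the sphere of $d_j$, and the point is not critical. ∎

### B. Proof of Proposition 2

The event $\lambda<|Y-\lambda|<L$ has positive probability. On it, the first update gives $c_1=\overline{Y-\lambda}$. Every later update leaves the point unchanged, and $b_2=\lambda$. ∎

## VII. Proofs of the Convergence Theorems

### A. Preliminaries

We use the following standard facts about semialgebraic sets [15].

- First-order formulas in semialgebraic conditions define semialgebraic sets.
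- A semialgebraic set is a finite union of smooth manifolds. In particular, it is null if its interior is empty.
- Finite fibers in a semialgebraic family have bounded size.
- Semialgebraic selections exist, and on an open domain they are $C^1$ on a dense open subset.
- A polynomial has finitely many critical values on a smooth semialgebraic manifold.

We also use the nonsmooth Łojasiewicz inequality [16, Theorem 3.1]. If $F$ is semialgebraic and continuous on its closed domain, and $\bar x\in\operatorname{dom}F$, then for some $\theta\in[\frac12,1)$ and $B>0$,
$$|F(x)-F(\bar x)|^\theta\le B\operatorname{dist}(0,\partial F(x))\quad\text{for }x\in\operatorname{dom}F\text{ near }\bar x.\tag{4}$$

For a support $S$, let $X_S=\{x\in X:\operatorname{supp}C\subseteq S\}$. This set is a product over the blocks. Let $\Delta_S(x)$ be the largest decrease of $h$ obtainable by changing one block within $X_S$. If $x$ has support $S$, then $\Delta_S(x)\le\Delta(x)$.

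Every run is bounded, by the constraints and the positive definiteness of $G$. We record three further facts.

**(F1)** All nonzero coefficients in a run have magnitude at least some $\lambda_0>0$, namely the minimum of $\lambda$ and the nonzero initial magnitudes. So an iterate within distance less than $\lambda_0$ of an accumulation point $\bar x$ has the support of $\bar x$. Consequently $f(\bar x)=f^*$, and $\phi_k=h(x_k)-h(\bar x)$ for such iterates. Inequalities expressing optimality in one block also pass to the limit. In particular, if $x_k\to\bar x$ and $\Delta(x_k)\to0$ along a subsequence, then $\bar x$ is a blockwise minimizer.

**(F2)** Suppose an update produces $x^+$ with support $S$, and $x'\in X_S$ differs from $x^+$ only in the updated block. Then
$$h(x')-h(x^+)\ge\omega\|x'-x^+\|^2.$$
For $c_j$ we may take $\omega=1$, since the update projects $b_j$ onto a convex set. For $d_j$, equality holds with $\omega=\|E_jc_j\|$. For $y$, take the least eigenvalue of $G$.

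**(F3)** If $c_j\neq0$ is optimal in its block, then $\|E_jc_j\|\ge\operatorname{Re}(b_j^Hc_j)\ge\lambda^2$.

**Lemma 1.** *For $\bar x\in X_S$, there are $a>0$ and $\theta\in[\frac12,1)$ such that $\Delta_S(x)\ge a|h(x)-h(\bar x)|^{2\theta}$ for all $x\in X_S$ near $\bar x$.*

*Proof.* Let $M$ bound $\|\nabla h\|$ and $\|\nabla^2h\|$ within distance $2$ of $\bar x$. For $\|x-\bar x\|\le1$, let $\hat x=x+s$ be a projection of $x-\nabla h(x)/(2M)$ onto $X_S$. Then $\|s\|\le1$, and for each block $\beta$,
$$g_\beta:=-\langle\nabla_\beta h(x),s_\beta\rangle\ge M\|s_\beta\|^2 .$$
Moving only block $\beta$ by $s_\beta$ lowers $h$ by at least $g_\beta/2$, so $g_\beta\le2\Delta_S(x)$. Hence $\|s\|^2$ and $|h(\hat x)-h(x)|$ are both $O(\Delta_S(x))$.

Let $F$ equal $h$ on $X_S$ and $+\infty$ elsewhere. The vector $-\nabla h(x)-2Ms$ is normal to $X_S$ at $\hat x$, so $\operatorname{dist}(0,\partial F(\hat x))\le3M\|s\|$. If $\Delta_S(x)$ is below a small constant, (4) applies at $\hat x$ and gives
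$$|h(x)-h(\bar x)|=O\big(\Delta_S(x)+\Delta_S(x)^{1/(2\theta)}\big)=O\big(\Delta_S(x)^{1/(2\theta)}\big).$$
Otherwise the claim is immediate. ∎

The exponent $\theta$ in Lemma 1 may always be increased.

**Lemma 2.** *Let $1\ge u_0\ge u_1\ge\dots\ge0$ be a finite or infinite sequence with $u_{l-1}-u_l\ge au_l^{2\theta}$. If $\theta=\frac12$, then $u_l\le(1+a)^{-l}$. If $\frac12<\theta<1$, then $u_l\le Bl^{-1-2\gamma}$, where $1+2\gamma=1/(2\theta-1)$ and $B$ depends only on $a$ and $\theta$.*

*Proof.* The first case is immediate. In the second, at most $(1+1/a)\rho^{1-2\theta}$ terms lie in $(\rho,2\rho]$ when $\rho\le1$. If $u_l>0$, summing over $\rho=2^{i-1}u_l\le 1$, $i\ge0$, gives $l=O(u_l^{1-2\theta})$. ∎

For any nonincreasing nonnegative sequence, the Cauchy–Schwarz inequality on dyadic intervals gives
$$\sum_{l\ge m}\sqrt{u_l-u_{l+1}}\le\sum_{i\ge0}\sqrt{2^im\,u_{2^im}}.\tag{5}$$
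The right side is $O(m^{-\gamma})$ when $u_l=O(l^{-1-2\gamma})$.

### B. Proof of Theorem 1, Statements 1 and 2

*1) One cycle with fixed support.* Write $\phi^t=f(x^t)-f^*$, and let $\ell_t$ be the length traveled in cycle $t\ge2$. Suppose the support equals $S$ throughout that cycle, including at its start. Atoms with $c_j=0$ already equal $v$ and do not move. For all other updates, (F2) and (F3) give a uniform $\omega>0$. Hence
$$\ell_t^2=O(\phi^{t-1}-\phi^t).\tag{6}$$

Fix a block other than an unused atom, and let $x'$ be the point just after its last update in the cycle. View $h$ as a function of this block, with the others fixed either as in $x'$ or as in $x^t$. On the feasible set of the block, the two functions differ by an affine function of slope $O(\ell_t)$.

By (F2), moving this block of $x^t$ a distance $\rho$ within $X_S$ therefore lowers $h$ by at most $O(\ell_t)\rho-\omega\rho^2$. Unused atoms do not affect $h$. Maximizing over $\rho$ gives
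$$\Delta_S(x^t)=O(\ell_t^2)=O(\phi^{t-1}-\phi^t).\tag{7}$$
The constants in (6) and (7) do not depend on $t$.

*2) Statement 2.* Necessity is clear. If $\|C_{k+1}-C_k\|_F\to0$, the support is eventually constant by (F1). Cover the compact set of accumulation points by finitely many neighborhoods from Lemma 1, and take a common $\theta>\frac12$. By (7),
$$\phi^{t-1}-\phi^t\ge a(\phi^t)^{2\theta}\tag{8}$$
for some $a>0$ and all large $t$. Lemma 2, (5) and (6) give finite length and both rates. Every block is exactly minimized infinitely often, so the limit is a blockwise minimizer by (F1).

*3) Statement 1.* Let $x^{t_l}\to\bar x$, where $\bar x$ is tie-free and has support $S$. We first show, one update at a time, that all points of cycle $t_l+1$ tend to $\bar x$.

A coefficient update is continuous at $\bar x$. Its outputs thus tend to the point obtained from $\bar x$ by the unique minimization in that block. Both points have cost $f^*$ by (F1), so they coincide. An update of a used atom or of the image has length tending to zero, by (F2) and (F3). An unused atom stays at $v$.

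Thus every coefficient update fixes $\bar x$. Since $\bar x$ is tie-free, there is $\rho\in(0,\lambda_0)$ such that every update from an iterate within distance $\rho$ of $\bar x$ preserves the support $S$. Shrink $\rho$ so that Lemma 1 holds on this ball, with $\theta>\frac12$.

If $t$ is large and $\|x^{t-1}-\bar x\|\le\rho/2$, then each successive update of cycle $t$ has length $O(\sqrt{\phi^{t-1}})$. So the whole cycle stays in the ball, and (6) and (8) hold.

Choose a large $t_0$ with $\|x^{t_0}-\bar x\|<\rho/4$. Suppose $x^{t_0},\dots,x^{t_0+m-1}$ lie within $\rho/2$ of $\bar x$. By Lemma 2, (5) and (6), the distance $\|x^{t_0+m}-x^{t_0}\|$ is at most a constant, independent of $t_0$ and $m$, times
$$\sqrt{\phi^{t_0}}+\sum_{i\ge0}\Big(2^i\min\{\phi^{t_0},B2^{-i(1+2\gamma)}\}\Big)^{1/2}.$$
This tends to zero as $t_0\to\infty$, by dominated convergence. For $t_0$ large, $x^{t_0+m}$ is therefore also within $\rho/2$ of $\bar x$. By induction, the support is $S$ from then on, and the argument for Statement 2 applies. ∎

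### C. Blockwise Minimizers With Equal Cost

**Lemma 3.**

1. *For fixed data and $L$, let $\Lambda$ be the set of $\lambda\in(0,L)$ for which two blockwise minimizers have equal cost but different $\|C\|_0$. Then $\Lambda$ is finite, and its size is bounded independently of the data.*
2. *Fix $\lambda$ and $L$ in (P1). For $Y$ outside a null set, any two blockwise minimizers with equal cost have the same product $DC^H$.*

*Proof.* Partition $X$ according to whether each coefficient has magnitude $0$, magnitude in $(0,L)$, or magnitude $L$. Each piece is a smooth semialgebraic manifold and a product over blocks, and $f-h$ is constant on it. So a blockwise minimizer is a stationary point of $h$ on its piece.

The values of $h$ at such stationary points form a finite set $V$ that does not depend on $\lambda$. If $\lambda\in\Lambda$, then $m\lambda^2\in V-V$ for some integer $1\le m\le NJ$. Hence $\Lambda$ is finite. The condition $\lambda\in\Lambda$ is semialgebraic in $\lambda$, $L$ and the data, which gives the uniform bound.

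The set of $Y$ violating Statement 2 is also semialgebraic. Suppose it is not null. Then on some open set there are $C^1$ choices $x(Y),x'(Y)$ of a violating pair, each staying in one piece. Differentiate $f(x(Y))=f(x'(Y))$ with respect to $Y$. By stationarity, only the explicit dependence of $h$ on $Y$ contributes. This gives $Y-DC^H=Y-D'C'^H$, a contradiction. ∎

### D. Proof of Theorem 3

Call step $k$ *good* if $\delta_k=\Delta(x_k)$. Given the past, this has probability at least $p$. Therefore
$$\sum_k\mathbb E\,\Delta(x_k)\le f(x_0)/p,$$
and $\Delta(x_k)\to0$ almost surely. By the strong law for bounded martingale differences, the good steps almost surely have lower density at least $p$, and every block is updated infinitely often. Fix a run with these properties.

By (F1), all accumulation points are blockwise minimizers. Covering them by finitely many neighborhoods from Lemma 1 gives $\Delta(x_k)\ge a\phi_k^{2\theta}$ for large $k$. The values of $\phi$ just after successive good steps thus eventually satisfy the hypothesis of Lemma 2. Using the positive density of good steps and (5), we obtain
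$$\phi_k=O(k^{-1-2\gamma}),\qquad\sum_{k\ge m}\sqrt{\delta_k}=O(m^{-\gamma}).\tag{9}$$

For large $k$, we have $\|E_jc_j\|\ge\lambda^2/2$ whenever $c_j\ne0$. Otherwise some accumulation point would contradict (F3). By (F2), the following updates then have length $O(\sqrt{\delta_k})$: image updates, atom updates with $c_j\ne0$, and coefficient updates that preserve the support.

Every other atom update returns that atom to $v$. Apart from the first return, its length is at most the distance that atom has traveled since its previous return. So $D_k$ and $y_k$ have finite length, which proves Statement 1.

If the support is eventually constant, unused atoms eventually stay at $v$, and all late updates have length $O(\sqrt{\delta_k})$. By (9), **such a run settles**.

Suppose instead that the support changes infinitely often in (P1). The corresponding pairs $(x_k,x_{k+1})$ accumulate at two blockwise minimizers of cost $f^*$ that differ in a single $c_j$. Their products $DC^H$ differ by at least $\lambda_0$ in norm. Lemma 3 excludes this for $Y$ outside a null set, which proves Statement 2. ∎

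### E. Proofs of Theorem 2 and of Theorem 1, Statement 3

*1) The number of nonzeros stabilizes.* Let $\lambda\notin\Lambda$, and suppose that
$$I=\{k:\|C_k\|_0\ne\|C_{k-1}\|_0\}$$
is infinite. Then $\Delta(x_k)\to0$ along $I$. For random orders this was shown above, almost surely. In the guarded order, $\delta_{k-1}<\tau$ for large $k$, so an extra update follows and $\Delta(x_k)=\delta_k\to0$.

Consecutive elements of $I$ have different values of $\|C_k\|_0$, so two values occur infinitely often along $I$. By (F1), there are two blockwise minimizers of cost $f^*$ with different numbers of nonzeros. This contradicts $\lambda\notin\Lambda$.

Hence $\|C_k\|_0$ is eventually constant. So is each $\|c_j\|_0$, since one column changes at a time. In particular, the guarded order is eventually cyclic.

*2) Countably many trajectories.* A *label* $\sigma$ specifies an eventually constant sequence of vectors $(m_{k1},\dots,m_{kJ})\in\{0,\dots,N\}^J$. For the cyclic and guarded orders, it also specifies an eventually periodic sequence of blocks. There are countably many labels.

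For each label, define an auxiliary run from $x_0$. It uses the block sequence of the label, or the drawn sequence in a random order. Atom and image updates are unchanged. If update $k$ concerns $c_j$, it keeps the $m_{kj}$ entries of $b_j$ of largest magnitude, preferring lower indices among equals. It clips these at $L$ and discards the rest.

Over the entire auxiliary run, let
$$\lambda_\sigma^-=\sup\{|b_{ji}|:\text{entry discarded}\},\qquad\lambda_\sigma^+=\inf\{|b_{ji}|:\text{entry kept}\},$$
with $\sup\emptyset=0$ and $\inf\emptyset=\infty$. These are measurable functions of the data, $L$, $x_0$, and the random draws. **They do not depend on $\lambda$.**

Suppose the true run with threshold $\lambda$ has the column counts and block sequence described by $\sigma$. Thresholding keeps the largest entries, so by induction the true and auxiliary runs coincide. Thus $\lambda_\sigma^-\le\lambda\le\lambda_\sigma^+$.

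*3) Strict inequalities imply convergence.* Suppose $\lambda_\sigma^-<\lambda<\lambda_\sigma^+$. The coefficient subproblem separates into the scalar costs $|c_{ji}-b_{ji}|^2+\lambda^2\mathbf 1_{c_{ji}\ne0}$. Removing an entry from the support therefore lowers $f$ by at least $\lambda^2-(\lambda_\sigma^-)^2$. Adding one lowers it by at least $\min(\lambda_\sigma^+,L)^2-\lambda^2$.

Both bounds are positive, so the support changes finitely often. The run then settles, by Section VII-B applied to its cyclic tail, or by Section VII-D. At the limit, each $b_j$ is a limit of vectors that were thresholded. Its entries therefore have magnitudes outside $(\lambda_\sigma^-,\lambda_\sigma^+)$, and the limit is tie-free.

*4) Exceptional thresholds.* Up to a null event, the conclusion of Theorem 2 can fail only if
$$\lambda\in\Lambda\quad\text{or}\quad\lambda\in\{\lambda_\sigma^-,\lambda_\sigma^+\}\ \text{ for some }\sigma.\tag{10}$$

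Each random variable $\lambda_\sigma^\pm$ has at most countably many values of positive probability. Since $|\Lambda|$ is bounded, $\sum_\lambda\mathbb P(\lambda\in\Lambda)$ is finite, so only countably many of its terms are positive. Thus (10) has probability zero for all but countably many $\lambda$. This proves Theorem 2, Statement 1.

In Statement 2, replace $Y$ by $sY$ with $s>0$, so that $L$ becomes $sL$. Because $C^0=0$, every auxiliary run keeps the same atoms, and its coefficients are multiplied by $s$. So $\lambda_\sigma^\pm$ are multiplied by $s$. Rescaling the cost shows that $\Lambda$ becomes $s\Lambda$.

For fixed $\lambda$ and fixed draws, the measurable set of $Y$ satisfying (10) therefore meets each ray from the origin in a countable set. It is null by integration in polar coordinates. Fubini's theorem over the draws proves Statement 2.

Finally, take the cyclic order with fixed data and initial point, and let $\lambda$ differ from the countably many numbers $\lambda_\sigma^\pm$. If $\|C_k\|_0$ is eventually constant, Steps 2 and 3 give convergence to a tie-free point. Tie-free accumulation points imply settling by Theorem 1, Statement 1. A run that settles has eventually constant $\|C_k\|_0$. This proves Theorem 1, Statement 3. ∎

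### F. Proof of Theorem 4

**Lemma 4.** *Let the components of $\Phi:\mathbb R^{m_1}\to\mathbb R^{m_2}$ be quadratic forms, and let $H(x)=\|Y-\Phi(x)\|^2$. For $Y$ outside a null set, every critical point $\bar x$ of $H$ has a neighborhood on which $|H(x)-H(\bar x)|=O(\|\nabla H(x)\|^2)$.*

*Proof.* Write $\langle R,\Phi(x)\rangle=\frac12x^TQ(R)x$, where $Q(R)$ is symmetric and linear in $R$. Then
$$\langle R,\Phi'(x)w\rangle=w^TQ(R)x,\qquad\nabla H(x)=-2Q(Y-\Phi(x))x .$$
Partition $\mathbb R^{m_2}$ into finitely many smooth manifolds $\Sigma$ on which $Q$ has constant rank. Each set
$$W_\Sigma=\{(R,x):R\in\Sigma,\ Q(R)x=0\}$$
is a smooth vector bundle over $\Sigma$. By Sard's theorem, almost every $Y$ is a regular value of $\pi(R,x)=R+\Phi(x)$ on every $W_\Sigma$. Fix such a $Y$.

Let $\bar x$ be critical and put $R=Y-\Phi(\bar x)$, so that $(R,\bar x)\in W_\Sigma$ for some $\Sigma$. Let $T$ be the tangent space of $\Sigma$ at $R$, let $Z=\ker Q(R)$, and write $\Phi'=\Phi'(\bar x)$. The tangent space of $W_\Sigma$ at $(R,\bar x)$ has dimension $\dim T+\dim Z$ and is contained in
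$$\mathcal T=\{(\rho,u):\rho\in T,\ Q(\rho)\bar x+Q(R)u=0\}.$$
Since $\dim\mathcal T\le\dim T+\dim Z$, the two spaces are equal, and every $\rho\in T$ occurs in some pair of $\mathcal T$.

For any $\rho$ and $u$ with $Q(\rho)\bar x+Q(R)u=0$, and any $w\in Z$,
$$\langle\rho,\Phi'w\rangle=w^TQ(\rho)\bar x=-w^TQ(R)u=0.\tag{11}$$
Thus $\Phi'Z\subseteq T^\perp$. The differential $(\rho,u)\mapsto\rho+\Phi'u$ maps $\mathcal T$ onto $\mathbb R^{m_2}$, and $\{0\}\times Z$ has codimension $\dim T$ in $\mathcal T$. Hence $m_2\le\dim T+\dim\Phi'Z$, and so $\Phi'Z=T^\perp$.

Now let $u\in\ker\nabla^2H(\bar x)$ and put $\rho=-\Phi'u$. Differentiating $\nabla H$ gives $Q(\rho)\bar x+Q(R)u=0$. By (11), $\rho$ is orthogonal to $\Phi'Z$, so $\rho\in T$. Therefore $(\rho,u)$ is tangent to the regular fiber $\pi^{-1}(Y)\subset W_\Sigma$.

This fiber lies in the graph of $x\mapsto Y-\Phi(x)$. It thus projects to a manifold $\mathcal V$ of critical points through $\bar x$, whose tangent space contains $\ker\nabla^2H(\bar x)$. The Hessian is then injective on the normal space of $\mathcal V$ at $\bar x$, and uniformly so at nearby points of $\mathcal V$. Also, $H$ is locally constant on $\mathcal V$. Taylor expansion from the nearest point of $\mathcal V$ gives, for some $a>0$,
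$$\|\nabla H(x)\|\ge a\operatorname{dist}(x,\mathcal V),\qquad|H(x)-H(\bar x)|=O(\operatorname{dist}(x,\mathcal V)^2).\qquad∎$$

For each support $S$, apply Lemma 4 to $\Phi(C,D)=DC^H$ on the real linear space where $\operatorname{supp}C\subseteq S$ and $D$ is unconstrained. Let $\mathcal N$ be the union of the finitely many null sets.

Let the run settle at $x^*$, with support $S$ and an inactive amplitude bound. For $x\in X_S$ near $x^*$, we bound each component of $\nabla H(x)$.

- A short gradient step in $c_j$ is feasible, so $\|\nabla_{c_j}H\|^2=O(\Delta_S(x))$.
- A short step along a great circle gives the same bound for the part of $\nabla_{d_j}H$ tangent to the sphere.
- Invariance of $H$ under $(c_j,d_j)\mapsto(c_j/s,sd_j)$ gives $\langle\nabla_{d_j}H,d_j\rangle=\langle\nabla_{c_j}H,c_j\rangle$, which bounds the radial part.

Hence $\|\nabla H(x)\|^2=O(\Delta_S(x))$. Since $\Delta_S(x^*)=0$, the point $x^*$ is critical for $H$. Lemma 4 now shows that Lemma 1 holds at $x^*$ with $\theta=\frac12$.

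With this exponent in (8), or along the good steps of a random order, Lemma 2 makes $\phi_k$ decay geometrically. Every sufficiently late update has length $O(\sqrt{\phi_k})$. Summing these lengths proves the theorem. ∎
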